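# Sharp Dimension-Free Kirchberger Theorems for Polyhedral Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that binary-labeled points in the unit ball cannot be separated by an intersection of $\ell$ halfspaces. How many of them are needed to show that no intersection of $k\le\ell$ halfspaces separates them with margin $\varepsilon$? Let $N$ be the worst-case answer over all dimensions. For $k=\ell=1$ it is known that $N=O(1/\varepsilon^2)$. For $\ell=k\ge2$ and $\varepsilon\le1/200$, we prove that $N=k^{\Theta(k/\varepsilon^2)}$. Our main result is a tradeoff between the size of the classifier and the size of the witness: for small $\varepsilon$, $k\ge\varepsilon^{-4}$ and $\ell\ge k^2$,

$$\log_kN=\Theta\Big(1+\frac1{\varepsilon^2\log_k\ell}\Big).$$

The upper bound is constructive. For every $k\ge2$, a Monte Carlo algorithm finds either a separating intersection of $k^{O(1/\varepsilon)}$ halfspaces or a witness of $k^{O(1/\varepsilon)}$ points, in time polynomial in $k^{1/\varepsilon}$ and the size of the data. We also show that quasi-polynomial bounds on both sizes for $k=2$ would imply the log-rank conjecture.

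**Keywords:** Certifying algorithm · Polyhedral separation · Kirchberger's theorem · Margin · Combinatorial convexity · Log-rank conjecture

## 1 Introduction

A certifying algorithm accompanies its answer with evidence that can be checked independently [19]. When a learning algorithm fails to fit a data set, the most direct evidence is a small set of examples that cannot be fitted. For hyperplanes in $\mathbb R^d$, Kirchberger's theorem [14] guarantees such a set of $d+2$ examples. Bonifaci and Galatro [6] showed how to compute it. They also gave a dimension-free version: one can find either a separating hyperplane or $O(1/\varepsilon^2)$ examples that no hyperplane separates with normalized margin $\varepsilon$. They proposed to seek certifying algorithms for other learning problems.

Their method relies on linear duality, which is not available for non-convex learning problems. We study one of the basic problems of this kind, classification by an intersection of $k$ halfspaces. It is NP-complete already for $k=2$ [20], and it has no Kirchberger theorem without a margin, even in the plane (Remark 1). Since learning algorithms for this class commonly return more than $k$ halfspaces, we allow the classifier to use $\ell\ge k$ of them. We write $N(k,\ell,\varepsilon)$ for the number of examples needed in the witness when no such classifier exists (Section 2).

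**Main results and techniques.** Throughout, $k\ge2$ and the data lie in the unit ball.

- With no extra halfspaces, $N(k,k,\varepsilon)=k^{\Theta(k/\varepsilon^2)}$ for $\varepsilon\le1/200$ (Theorem 1). Thus a second halfspace already makes witnesses exponentially large in $1/\varepsilon^2$.
- Extra halfspaces can be traded for smaller witnesses (Theorems 2 and 3). For small $\varepsilon$, $k\ge\varepsilon^{-4}$ and $\ell\ge k^2$, we determine $\log N(k,\ell,\varepsilon)$ up to an absolute constant factor (Theorem 4). For such $k$ and $\varepsilon$, the best simultaneous bound on classifier and witness is $k^{\Theta(1/\varepsilon)}$, and making either one polynomial in $k$ forces the other to be $k^{\Omega(1/\varepsilon^2)}$.
- For $k=2$ our simultaneous bound is $2^{O(1/\varepsilon)}$. We do not know whether it is tight, but a quasi-polynomial bound would imply the log-rank conjecture (Proposition 1).

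The algorithm behind the tradeoff reweights the negative examples at random, takes their centroid, and tries to separate this one point from the positive examples. Each success cuts off a definite share of the negative examples. If all attempts fail, the linear witnesses of these failures combine into a witness against every $k$-tuple of halfspaces.

**Related work.** Dimension-free versions of the classical convexity theorems were developed in [1]. Subsets of the data are studied as certificates for general hypothesis classes, without a margin, in [5]. Learning polyhedra with a margin is the subject of [2, 12, 15, 24], where the concerns are running time and sample complexity. We know of no earlier tight bounds or tradeoffs for witnesses in this setting.

Several of our tools are standard. The upper bound in Theorem 1 combines the perceptron [23] with the branching used for clustering core-sets [3]; the new part of that theorem is the lower bound. Theorem 2 uses double sampling [13] and iterative reweighting [7]. Its main lemma tilts a measure through a Gaussian observation, as in stochastic localization [8, 9]. Related reweighting and rounding arguments, with a similar square-root saving, appear in [4, 18, 25]. The example in Theorem 3 is in the spirit of the vertex–facet inequality of Figiel, Lindenstrauss and Milman [10].

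**Organization.** Section 2 defines the problem and collects the standard tools. Section 3 treats $\ell=k$. Section 4 proves the tradeoff and the connection with the log-rank conjecture. Section 5 lists what remains open.

## 2 Problem and Notation

**Polyhedral separability.** Let $B$ be the Euclidean unit ball. A *data set* is a pair $(P,Q)$ of finite subsets of $B\subset\mathbb R^d$, the positive and the negative points, and $n=|P|+|Q|$. It is *$\ell$-separable* if there are affine functions $f_1,\dots,f_\ell$ with $\max_if_i<0$ on $P$ and $\max_if_i>0$ on $Q$. For $0<\varepsilon\le1$, it is *$(k,\varepsilon)$-separable* if there are affine functions $f_1,\dots,f_k$ with gradients in $B$ such that

$$\max_if_i\le-\varepsilon\ \text{ on }P,\qquad\max_if_i\ge\varepsilon\ \text{ on }Q.$$

A *witness* is a subset of the labeled points that is not $(k,\varepsilon)$-separable.

*Problem 1 (Certified Polyhedral Classification).*
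**Parameters:** integers $\ell\ge k\ge2$ and a margin $\varepsilon$.
**Given:** a data set $(P,Q)$.
**Return:** either at most $\ell$ affine functions that separate it, or a witness.

We define $N(k,\ell,\varepsilon)$ as the least $N$ such that, in every dimension, every data set that is not $\ell$-separable has a witness of at most $N$ points. The letters $c,C$ denote positive absolute constants, and all constants in asymptotic notation are absolute.

*Remark 1.* The margin is necessary. Let $Q$ be the vertices of a regular $2t$-gon on the unit circle, with $t$ large, and let $P=(10/t)Q$. A halfplane that avoids $P$ contains an arc of length at most $\pi-19/t$, so two of them cannot cover $Q$. Yet any $t/100$ points of $Q$ lie outside some strip that contains $P$.

**Lifting.** In the algorithms we replace each point $x$ by $(x,1)/\sqrt2\in B$, and we put $\gamma=\varepsilon/2$. If $f_i=\langle a_i,\cdot\rangle+b_i$ and $|b_i|>1$, then $f_i$ has constant sign on the ball and can be replaced by the constant $\pm1$. Hence $(k,\varepsilon)$-separability gives vectors $w_i=(a_i,b_i)/\sqrt2\in B$ such that the lifted points satisfy

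$$\max_i\langle w_i,p\rangle\le-\gamma\quad(p\in P),\qquad\max_i\langle w_i,q\rangle\ge\gamma\quad(q\in Q).\tag{1}$$

Conversely, a linear function of the lifted points is an affine function of the original ones.

**Standard tools.** The first lemma is the perceptron form of the dimension-free Kirchberger theorem.

**Lemma 1.** *Let $S\subset B$ be finite and $0<\beta\le1$. In time $O(|S|d/\beta^2)$ one can find one of the following:*

1. *a vector $v=\frac\beta3(x_1+\dots+x_t)\in B$, with $x_j\in S$ and $t\le3/\beta^2$, such that $\langle v,x\rangle\ge\beta/3$ for all $x\in S$;*
2. *a set $S'\subseteq S$ of at most $3/\beta^2+1$ points such that no $w\in B$ has $\langle w,x\rangle\ge\beta$ for all $x\in S'$.*

*Proof.* Start with $u=0$. While some $x\in S$ has $\langle u,x\rangle<1$, add $x$ to $u$. After $t$ additions, $\|u\|^2\le3t$. If the process ends with $t\le3/\beta^2$, take $v=\beta u/3$. Otherwise stop at the first $t>3/\beta^2$ and let $S'$ consist of the added points. Then $\|u\|<\beta t$, whereas a vector $w$ as in case 2 would give $\langle w,u\rangle\ge\beta t$. □

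**Lemma 2.** *For $0<\kappa,\eta\le1/2$, let $m(\kappa,\eta)=\lceil C\kappa^{-1}\eta^{-2}\ln(1/(\kappa\eta))\rceil$ with $C$ large enough. Draw $m=m(\kappa,\eta)$ independent copies $X_1,\dots,X_m$ of a random vector $X\in B$. With probability at least $0.99$, every $w\in B$ with $\Pr[\langle w,X\rangle\ge2\eta]\ge\kappa$ satisfies $\langle w,X_j\rangle>\eta$ for some $j$.*

*Proof.* Draw $m$ further copies. If the conclusion fails for some $w$, then by Chebyshev's inequality, with probability at least $1/2$, at least $\kappa m/2$ of the new copies have $\langle w,X_j\rangle\ge2\eta$.

In that event, apply Lemma 1 with $\beta=\eta/4$ to the vectors $(X_j,1)/\sqrt2$ with $\langle w,X_j\rangle\ge2\eta$ and the vectors $-(X_j,1)/\sqrt2$ with $\langle w,X_j\rangle\le\eta$. The vector $(w,-3\eta/2)/\sqrt2$ excludes case 2. For the resulting $v$, the set $\{j\le2m:\langle v,(X_j,1)\rangle>0\}$ has at least $\kappa m/2$ elements and misses the first half of the sample.

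Given the unordered sample, there are at most $(4m+1)^{48/\eta^2}$ candidates for $v$. For each of them, a random ordering produces this event with probability at most $2^{-\kappa m/2}$. The failure probability is thus at most $2(4m+1)^{48/\eta^2}2^{-\kappa m/2}\le0.01$. □

**Lemma 3.** *Draw $s=\lceil(400k/\eta)^2\rceil$ independent points $q_j$ from a distribution $\nu$ on $B$. With probability at least $0.99$, every $w\in B$ that has $\langle w,q_j\rangle\ge4\eta$ for at least $s/k$ indices $j$ satisfies $\nu\{q:\langle w,q\rangle\ge3\eta\}\ge1/(2k)$.*

*Proof.* Let $\phi$ be $0$ below $3\eta$, $1$ above $4\eta$, and linear in between. Symmetrization and the contraction lemma [21] give, with independent random signs $\sigma_j$,

$$\mathbb E\sup_{w\in B}\Big(\frac1s\sum_j\phi(\langle w,q_j\rangle)-\mathbb E_\nu\,\phi(\langle w,q\rangle)\Big)\le\frac2{\eta s}\,\mathbb E\Big\|\sum_j\sigma_jq_j\Big\|\le\frac1{200k}.$$

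The supremum is nonnegative, as $w=0$ shows. Markov's inequality completes the proof. □

**The computational model.** We count operations on real numbers at unit cost, including exponentials and Gaussian samples.

## 3 Certifying with No Extra Halfspaces

We first give a branching algorithm for $\ell=k$, and then show that its witnesses have the right size up to a constant in the exponent.

> **Algorithm 1: Certified Polyhedral Classification, $\ell=k$**
>
> Build a tree whose nodes carry vectors $v_1,\dots,v_k$ and counters $t_1,\dots,t_k$, all zero at the root. At each node use the first rule that applies.
>
> 1. If $\|v_i\|<\gamma t_i$ for some $i$, the node is a leaf.
> 2. If $\langle v_i,p\rangle\ge0$ for some $i$ and $p\in P$, record $(p,i)$. Create one child, with $v_i\leftarrow v_i-p$ and $t_i\leftarrow t_i+1$.
> 3. If $\max_i\langle v_i,q\rangle\le0$ for some $q\in Q$, record $q$. Create $k$ children, the $i$-th with $v_i\leftarrow v_i+q$ and $t_i\leftarrow t_i+1$.
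> 4. Otherwise stop and return (`True`, $v_1,\dots,v_k$).
>
> If the tree is completed, return (`False`, the tree with its recorded points).

### 3.1 Correctness and accompanying checker

**Lemma 4.** *Algorithm 1 solves Problem 1 for $\ell=k$ in time $k^{O(k/\varepsilon^2)}nd$, with witnesses of at most $2k^{4k/\varepsilon^2}$ points.*

*Proof.* Each update adds to $v_i$ a vector of $B$ whose inner product with $v_i$ is nonpositive, so $\|v_i\|^2\le t_i$. At an internal node we also have $\gamma t_i\le\|v_i\|$, so $t_i\le4/\varepsilon^2$. Internal nodes therefore have depth at most $4k/\varepsilon^2$, which gives both bounds.

A positive answer is clearly correct. Suppose that the tree is completed and that $w_1,\dots,w_k\in B$ satisfy (1) on the recorded points. The inequalities $\langle w_i,v_i\rangle\ge\gamma t_i$ hold at the root. If they hold at an internal node, they hold at one of its children. They cannot hold at a leaf, a contradiction. □

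A checker verifies a positive answer with $kn$ inner products. For a negative answer it traverses the tree, confirms the branching, recomputes the sums and tests the leaves. This takes $O(kd)$ time per node.

### 3.2 A matching lower bound

We say that vectors *cover* $Q$ if every $q\in Q$ has positive inner product with one of them. The next lemma uses positive points to confine all halfspaces to a prescribed cone $K$. We write $K^\circ=\{p:\langle u,p\rangle\le0\text{ for all }u\in K\}$.

**Lemma 5.** *Let $K$ be a polyhedral cone and let $Q\subset\frac12B$ be finite. If no $\ell$ vectors of $K$ cover $Q$, then there is a finite set $P\subset K^\circ\cap B$ such that $(P,Q)$ is not $\ell$-separable.*

*Proof.* Choose a polytope $B'$ with $\frac12B\subseteq B'\subseteq B$, and let $P$ be the vertex set of $K^\circ\cap B'$. An affine function that is negative on $P$ is negative at $0$, so after scaling it is $f=\langle a,\cdot\rangle-1$. Projecting onto $K$ gives $a=u+a'$ with $u\in K$, $a'\in K^\circ$ and $u\perp a'$.

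If $a'\ne0$, then $f$ is negative at $a'/(2\|a'\|)$, so $\|a'\|<2$. Hence $\langle a',q\rangle<1$ on $Q$, and $f(q)>0$ implies $\langle u,q\rangle>0$. A separation by $\ell$ functions would thus give a cover by $\ell$ vectors of $K$. □

**Theorem 1.** *For $k\ge2$ and $0<\varepsilon\le1/200$,*

$$k^{ck/\varepsilon^2}\le N(k,k,\varepsilon)\le2k^{4k/\varepsilon^2}.$$

*Proof.* The upper bound is Lemma 4. For the lower bound we force the halfspaces to trace a path in a tree, and we forbid each leaf with a separate negative point.

*Construction.* Let $D=\lfloor(112\varepsilon)^{-2}\rfloor-2$. Then $D\ge1$ and $D=\Omega(1/\varepsilon^2)$. Consider the tree of words of length at most $kD$ over the alphabet $\{1,\dots,k\}\times\{0,1\}$. A vector $u$ has coordinates $u_0,u_1,\dots,u_k$, and two coordinates $u_{\tau,0},u_{\tau,1}$ for each internal node $\tau$. Let $K$ be generated by the $0/1$ vectors with $u_0=u_1+\dots+u_k=1$.

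Define the following linear forms:

- $u_i-\frac34u_0$, for $i=1,\dots,k$;
- $L_\emptyset(u)=u_{\emptyset,0}+u_{\emptyset,1}-\frac12u_0$, for the root;
- $L_\sigma(u)=u_i-6u_{\tau,b}+u_{\sigma,0}+u_{\sigma,1}-\frac12u_0$, for every other node $\sigma=\tau(i,b)$, omitting $u_{\sigma,0}$ and $u_{\sigma,1}$ if $\sigma$ is a leaf.

Their coefficient vectors have norm less than $7$. Dividing them by $14$ gives a set $Q\subset\frac12B$.

*No $k$ vectors of $K$ cover $Q$.* Suppose that some do. Scale each nonzero one to have $u_0=1$. Each vector is positive on at most one of the first $k$ forms. So the vectors can be numbered $u^1,\dots,u^k$ with $u^i_i>3/4$, and then $u^j_i<1/4$ for $j\ne i$.

Call a node $\tau(i,b)$ *reached* if $u^i_{\tau,b}>1/8$. Since $L_\emptyset$ is covered, some node is reached. Let $\sigma=\tau(i,b)$ be a deepest reached node. None of its children is reached, so

$$L_\sigma(u^i)<1-\tfrac34+\tfrac14-\tfrac12=0,\qquad L_\sigma(u^j)<\tfrac14+\tfrac14-\tfrac12=0\quad(j\ne i).$$

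This is a contradiction. Lemma 5 now supplies $P\subset K^\circ\cap B$ such that $(P,Q)$ is not $k$-separable.

*Every witness is large.* Call a leaf *balanced* if the first components of its letters form $D$ consecutive permutations of $\{1,\dots,k\}$, each beginning with $1$. Consecutive letters then have different first components. The number of balanced leaves is $(2^k(k-1)!)^D\ge(k!)^D\ge k^{kD/2}$.

Fix a balanced leaf $\lambda$. Define $u^i\in K$ by setting $u^i_0=u^i_i=1$, setting $u^i_{\tau,b}=1$ whenever $\tau(i,b)$ is a prefix of $\lambda$, and setting all other coordinates to zero. Then $\|u^i\|^2=D+2$. Every form other than $L_\lambda$ is at least $1/4$ on one of these vectors:

- This is immediate for the first $k$ forms and for $L_\emptyset$.
- If $\sigma=\tau(i,b)$ is not a prefix of $\lambda$, then $L_\sigma(u^i)\ge1/2$.
- If $\sigma=\tau(i,b)$ is a proper prefix, followed by $(j,b')$, then $j\ne i$ and $L_\sigma(u^j)=1/2$.

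We have $1/(56\sqrt{D+2})\ge2\varepsilon$ and $P\subset K^\circ$. Hence the functions $\langle u^i,\cdot\rangle/\sqrt{D+2}-\varepsilon$ separate all the data with margin $\varepsilon$, except for the point of $L_\lambda$. Every witness must contain this point, and distinct leaves give distinct points. □

## 4 Trading Halfspaces for Witness Points

We now allow $\ell>k$. The algorithm needs a random point with two properties. Any halfspace containing it with a margin should contain many negative points. Conversely, any halfspace containing many negative points with a margin should have a fair chance of containing it.

### 4.1 Random centroids

Let $\nu$ be a finitely supported distribution on $B$, and let $0<\alpha\le1/2$ and $H>0$. Put

$$M=\frac4\alpha\exp\Big(2H+\sqrt{8H\ln(2/\alpha)}\Big),\qquad\Lambda_y(x)=\exp\Big(\sqrt H\langle x,y\rangle-\frac H2\|x\|^2\Big).$$

For each vector $y$, define the distribution

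$$\pi_y(x)=\nu(x)\min\{M,\,z_y\Lambda_y(x)\},\tag{2}$$

where $z_y>0$ makes the total mass equal to $1$. It can be computed by sorting the values $\Lambda_y(x)$. Let $\mu(y)\in B$ be the mean of $\pi_y$.

A *random centroid* of $\nu$ is the point $\mu(Y)$, where $Y=\sqrt H\,X+G$, the point $X$ is drawn from $\nu$, and $G$ is an independent standard Gaussian vector. The bound $\pi_y\le M\nu$ will give the first property above. The next lemma gives the second.

**Lemma 6.** *Let $w\in B$, $\theta\in\mathbb R$ and $\eta>0$. If $\nu\{x:\langle w,x\rangle\ge\theta\}\ge\alpha$, then*

$$\Pr\big[\langle w,\mu(Y)\rangle\ge\theta-\eta\big]\ge\Big(\frac\alpha4\Big)^2\exp\Big(-\frac{\ln^2(4/\alpha)}{\eta^2H}\Big).\tag{3}$$

*Proof.* Let $Z(y)=\mathbb E_\nu\Lambda_y$. The conditional law of $X$ given $Y=y$ is $\nu_y=\nu\Lambda_y/Z(y)$. By the Lagrange conditions, (2) minimizes the relative entropy $\mathrm{KL}(\pi\|\nu_y)$ among all distributions $\pi\le M\nu$. We first find many good values of $y$, then shift them towards $w$, and finally bound the cost of the shift.

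*Good values.* Let $X'$ be an independent copy of $X$. By Jensen's inequality,

$$\ln\frac{\Lambda_Y(X)}{Z(Y)}\le\mathbb E_{X'}\ln\frac{\Lambda_Y(X)}{\Lambda_Y(X')}=\sqrt H\,\langle G,X-\mathbb EX'\rangle+\frac H2\,\mathbb E_{X'}\|X-X'\|^2.$$

The last term is at most $2H$. Given $X$, the term before it is a centered Gaussian of variance at most $4H$. The Gaussian tail bound therefore gives $\Pr[\Lambda_Y(X)/Z(Y)>\alpha M/4]\le\alpha/2$. Define

$$A_y=\{x:\langle w,x\rangle\ge\theta,\ \Lambda_y(x)/Z(y)\le\alpha M/4\}.$$

Then $\mathbb E\,\nu_Y(A_Y)=\Pr[X\in A_Y]\ge\alpha/2$. Call $y$ *good* if $\nu_y(A_y)\ge\alpha/4$. It follows that $Y$ is good with probability at least $\alpha/4$.

For a good $y$, the distribution $\rho=\nu_y(\,\cdot\mid A_y)$ satisfies

$$\rho\le M\nu,\qquad\mathrm{KL}(\rho\|\nu_y)\le\ln(4/\alpha),\qquad\mathbb E_\rho\langle w,x\rangle\ge\theta.\tag{4}$$

*The shift.* Let $\lambda=\ln(4/\alpha)/\eta$ and $h=\lambda w/\sqrt H$. Up to an additive term that does not depend on $\pi$, the quantity $\mathrm{KL}(\pi\|\nu_{y+h})$ equals

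$$\mathrm{KL}(\pi\|\nu_y)-\lambda\,\mathbb E_\pi\langle w,x\rangle.$$

So $\pi_{y+h}$ minimizes this expression subject to $\pi\le M\nu$. Compare it with $\rho$, using (4) and the nonnegativity of relative entropy. For every good $y$ this gives

$$-\lambda\langle w,\mu(y+h)\rangle\le\ln(4/\alpha)-\lambda\theta.$$

Thus the set $E=\{y:\langle w,\mu(y)\rangle\ge\theta-\eta\}$ satisfies $\Pr[Y+h\in E]\ge\alpha/4$.

*The cost of the shift.* A change of variables in $G$ and the Cauchy–Schwarz inequality give

$$\frac\alpha4\le\Pr[Y+h\in E]=\mathbb E\big[\mathbf 1_E(Y)\,e^{\langle G,h\rangle-\|h\|^2/2}\big]\le\Pr[Y\in E]^{1/2}\,e^{\|h\|^2/2}.$$

Since $\|h\|^2\le\lambda^2/H$, this proves (3). □

### 4.2 The algorithm

Fix $a>0$. We use random centroids with

$$\alpha=\frac1{2k},\qquad\eta=\frac\varepsilon{24},\qquad H=b\ln k,\qquad b=\frac{\min\{a,a^2\}}{200}.$$

Let $\kappa$ be the right-hand side of (3). Since $\ln(4k)\le3\ln k$ and $\ln(8k)\le4\ln k$,

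$$M\le8k^{1+2b+5\sqrt b}\le8k^{1+a/2},\qquad1/\kappa\le64\,k^{2+16/(b\eta^2)}.\tag{5}$$

Finally, put $\delta=\eta/(6M)$, $R=\lceil4\ln(2n)/\delta\rceil$, $m=m(\kappa,\eta)$ and $t=\lceil\log_2(100R)\rceil$, and let $s$ be as in Lemma 3. We may assume that $P$ and $Q$ are nonempty.

> **Algorithm 2: Certified Polyhedral Classification with extra halfspaces**
>
> Start with an empty list $V$, and repeat steps 1–4 for $R$ rounds.
>
> 1. Let $r(q)$ be the number of entries $v$ of $V$ with $\langle v,q\rangle\ge\eta/6$. Let $\nu$ be the distribution on $Q$ proportional to $2^{-r(q)}$.
> 2. Draw independent random centroids $\mu_1,\dots,\mu_{mt}$ of $\nu$. Apply Lemma 1, with $\beta=\eta$, to each set $\{\mu_j\}\cup(-P)$.
> 3. If some call returns a vector, append one such vector to $V$.
> 4. Otherwise, let $P'$ consist of the positive points returned by the first $m$ calls. Draw a fresh sample $Q'$ of $s$ points from $\nu$, and return (`False`, $P',Q'$).
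>
> After the last round, return `True` and $m(\delta/4,\eta/12)$ independent uniform samples from $V$.

**Theorem 2.** *Let $k\ge2$, $0<\varepsilon\le1$, $a>0$ and $\ell\ge Ck^{1+a}\varepsilon^{-3}\ln(k/\varepsilon)$. Then*

$$N(k,\ell,\varepsilon)\le N_0:=(k/\varepsilon)^C\,k^{C/(\min\{a,a^2\}\varepsilon^2)}.$$

*With probability at least $0.9$, Algorithm 2 solves Problem 1 with a witness of at most $N_0$ points. Its running time is polynomial in $n$, $d$, $\ell$ and $N_0$. In particular, $a=1/\varepsilon$ allows both $\ell$ and $N_0$ to be $k^{O(1/\varepsilon)}$.*

*Proof.* We have $|P'|\le m(3/\eta^2+1)$, and a positive answer has $O(M\varepsilon^{-3}\ln(M/\varepsilon))$ vectors. The bounds on sizes and running time follow from (5). It remains to bound the probability of a wrong answer.

*Positive answers.* A vector $v$ appended in step 3 is negative on all of $P$. It also satisfies $\langle v,\mu_j\rangle\ge\eta/3$, where $\mu_j$ is the mean of some $\pi\le M\nu$. Since $\langle v,q\rangle\le1$, the set $\{q:\langle v,q\rangle\ge\eta/6\}$ has $\pi$-mass at least $\eta/6$, and hence $\nu$-mass at least $\delta$.

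Each round therefore multiplies $\sum_q2^{-r(q)}$ by at most $1-\delta/2$. After $R$ rounds this sum is at most $ne^{-\delta R/2}\le e^{-\delta R/4}$, so $r(q)\ge\delta R/4$ for every $q$. Apply Lemma 2 to a uniform entry of $V$, with the points $q$ in the role of $w$. The returned vectors cover $Q$ with probability at least $0.99$.

*Negative answers.* Suppose that, in the round in which the algorithm stops, $\mu_1,\dots,\mu_m$ satisfy the conclusion of Lemma 2 and $Q'$ satisfies that of Lemma 3. We claim that no $w\in B$ has

$$\langle w,p\rangle\le-4\eta\ \text{ on }P',\qquad\langle w,q\rangle\ge4\eta\ \text{ for at least }s/k\text{ entries of }Q'.\tag{6}$$

Indeed, such a $w$ would have $\nu\{q:\langle w,q\rangle\ge3\eta\}\ge\alpha$. By Lemma 6, $\Pr[\langle w,\mu(Y)\rangle\ge2\eta]\ge\kappa$. Hence $\langle w,\mu_j\rangle>\eta$ for some $j\le m$. Then $w$ has inner product at least $\eta$ with every vector returned by the $j$-th call, contrary to case 2 of Lemma 1.

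If $(P',Q')$ were $(k,\varepsilon)$-separable, one of the $k$ vectors in (1) would satisfy (6). So $(P',Q')$ is a witness.

We must still account for conditioning on the event that the algorithm stops. Fix the history before a round, and let $\chi$ be the probability that one call in this round ends in case 2.

- If $\chi^m\le1/2$, the round stops with probability at most $2^{-t}\le1/(100R)$. All such rounds together contribute at most $0.01$.
- If $\chi^m>1/2$, stopping conditions the first $m$ centroids on an event of probability more than $1/2$. Given that the round stops, they violate the conclusion of Lemma 2 with probability at most $0.02$. The fresh sample violates that of Lemma 3 with probability at most $0.01$.

The algorithm stops only once, so the total probability of a wrong answer is at most $0.05$. If the data set is not $\ell$-separable, a correct answer must be a witness. This proves the bound on $N(k,\ell,\varepsilon)$. □

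### 4.3 Accompanying checker

A positive answer is checked with $\ell n$ inner products. For a negative answer, the checker lists all vectors in $B$ of the form $\frac\gamma3(x_1+\dots+x_j)$, with $j\le3/\gamma^2$ and $x_i\in Q'\cup(-P')$. It accepts if none of them satisfies (6).

If $(P',Q')$ is $(k,\varepsilon)$-separable, then Lemma 1 puts a solution of (6) in the list, because $\gamma/3=4\eta$. So the checker never accepts a false witness. By the proof of Theorem 2, it accepts the output of Algorithm 2 with probability at least $0.9$. The negative check takes time $N_0^{O(1/\varepsilon^2)}d$. This does not depend on $n$, but its dependence on $\varepsilon$ is worse than that of the algorithm.

### 4.4 Optimality of the tradeoff

**Theorem 3.** *For $\ell\ge k\ge2$ and $0<\varepsilon\le1/200$, we have $N(k,\ell,\varepsilon)>k$ and*

$$\ln N(k,\ell,\varepsilon)\ge c\,\min\Big\{\frac{\ln^2k}{\varepsilon^2\ln\ell},\ k^{4/5}\Big\}.$$

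*Proof.* Write $N=N(k,\ell,\varepsilon)$. First let $Q$ consist of $\ell+1$ orthonormal vectors, and let $P$ consist of the midpoints of pairs of them. A halfspace that avoids $P$ contains at most one point of $Q$, so this data set is not $\ell$-separable. Any $k$ negative points $q$ are separated from $P$ with margin $1/4$ by the functions $\langle q,\cdot\rangle-3/4$. Hence $N>k$.

For the main bound, put

$$d=\Big\lfloor\frac{\ln k}{320\,\varepsilon^2}\Big\rfloor,\qquad\rho=\sqrt{\frac{4\ln\ell}d},\qquad\tau=\sqrt{\frac{\ln k}5},\qquad\xi=\frac{\tau^2}{32\rho^2}\ge\frac{\ln^2k}{640^2\,\varepsilon^2\ln\ell}.$$

If $\rho>1/2$, then $\xi<\ln k<\ln N$ and we are done. Otherwise let $Q=\{\pm1/\sqrt d\}^d$, and let $P$ be the vertex set of a polytope lying between $\rho B$ and $2\rho B$. By Hoeffding's inequality, a halfspace that avoids $\rho B$ contains at most a fraction $e^{-\rho^2d/2}=\ell^{-2}$ of $Q$. So $(P,Q)$ is not $\ell$-separable.

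Draw independent standard Gaussian vectors $g_1,\dots,g_k$, and set

$$f_i(x)=\frac{\langle g_i,x\rangle-3\tau/4}{2\sqrt d}.$$

The choice of $d$ gives $\tau/(8\sqrt d)\ge\varepsilon$. There are three ways in which these functions can fail to separate with margin $\varepsilon$.

- Some $\|g_i\|$ exceeds $2\sqrt d$. This has probability at most $ke^{-d/2}\le1/8$.
- A given $p\in P$ has $\max_i\langle g_i,p\rangle>\tau/2$. Since $\|p\|\le2\rho$, this has probability at most $ke^{-\xi}$.
- A given $q\in Q$ has $\max_i\langle g_i,q\rangle<\tau$. A standard normal variable exceeds $\tau$ with probability at least $\frac14e^{-\tau^2}=\frac14k^{-1/5}$, by the Cauchy–Schwarz argument at the end of Lemma 6. So this has probability at most $\exp(-k^{4/5}/4)$.

Let $\zeta=\min\{\xi,k^{4/5}/4\}$. By a union bound, every subset of at most $e^\zeta/(4k)$ points is $(k,\varepsilon)$-separable. Thus $4kN>e^\zeta$. Since $N>k\ge2$, we conclude that $N^4>e^\zeta$. □

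**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $k\ge\varepsilon^{-4}$ and $\ell\ge k^2$,*

$$\log_kN(k,\ell,\varepsilon)=\Theta\Big(1+\frac1{\varepsilon^2\log_k\ell}\Big).$$

*For the same $k$ and $\varepsilon$, the minimum of $\max\{\ell,N(k,\ell,\varepsilon)\}$ over all $\ell\ge k$ is $k^{\Theta(1/\varepsilon)}$.*

*Proof.* If $\varepsilon_0$ is small, then $k$ is large, and $Ck\varepsilon^{-3}\ln(k/\varepsilon)\le k^{1.8}\le\ell^{0.9}$. So Theorem 2 applies with $a=\frac1{10}\log_k\ell\ge\frac15$. As $\min\{a,a^2\}\ge a/5$, this gives the upper bound.

For every $\ell\ge k$ we have $\ln^2k/(\varepsilon^2\ln\ell)\le\sqrt k\ln k\le k^{4/5}$. Theorem 3 therefore gives $\log_kN>1$ and $\log_kN\cdot\log_k\ell\ge c/\varepsilon^2$, which proves the lower bound. The last assertion follows from this product inequality and from Theorem 2 with $a=1/\varepsilon$. □

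### 4.5 Two halfspaces and the log-rank conjecture

Theorem 3 says little when $k$ is bounded. For $k=2$, upper bounds on $N$ yield large constant submatrices of low-rank sign matrices.

**Proposition 1.** *Let $r\ge1$, $\ell\ge2$, $\varepsilon=r^{-3/2}/64$ and $N=N(2,\ell,\varepsilon)$. Every $\pm1$ matrix of rank at most $r$ has a constant submatrix containing at least a fraction $1/(8\ell N)$ of its entries.*

*Proof.* Let $S$ be the matrix, with row set $I$ and column set $J$. By John's theorem, $S_{ij}=\langle a_i,b_j\rangle$ for some vectors with $\|a_i\|\le\sqrt r$ and $\|b_j\|\le1$ (see [16]). For each *signed row* $(\sigma,i)\in\{\pm1\}\times I$ and each column $j$, put

$$w_{\sigma,i}=\frac{(\sigma a_i,\,1)}{2\sqrt r}\in B,\qquad q_j=\frac14\Big(b_j,\ \frac1{4r}-1\Big)\in\frac12B.$$

Then $\langle w_{\sigma,i},q_j\rangle=(\sigma S_{ij}-1+\frac1{4r})/(8\sqrt r)$, which equals $2\varepsilon$ when $\sigma=S_{ij}$. Let $Q=\{q_j:j\in J\}$. Let $K$ be the cone generated by the averages of the $w_{\sigma,i}$ over sets containing at least a fraction $1/(2N)$ of the signed rows.

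We claim that $\ell$ vectors of $K$ cover $Q$. Otherwise take $P$ from Lemma 5. Each $p\in P\subset K^\circ$ has positive inner product with less than a fraction $1/(2N)$ of the $w_{\sigma,i}$. So for any $N$ points of $P$ there is an $i$ such that both $w_{1,i}$ and $w_{-1,i}$ are nonpositive on all of them. The two functions $\langle w_{\pm1,i},\cdot\rangle-\varepsilon$ separate these points from $Q$ with margin $\varepsilon$. This contradicts the definition of $N$.

Hence one vector of $K$ is positive on $q_j$ for all $j$ in a set $J'$ of at least $|J|/\ell$ columns. Up to scaling, this vector is the mean of $w_{\sigma,i}$ under a distribution $\pi$ that is at most $2N$ times the uniform one. Positivity says that $\Pr_\pi[\sigma S_{ij}=-1]<1/(8r)$ for each $j\in J'$.

By Markov's inequality, the signed rows that equal $-1$ on at most a fraction $1/(4r)$ of $J'$ have $\pi$-mass at least $1/2$. At least $|I|/(4N)$ of them share a sign $\sigma$. Let $I'$ be the corresponding set of rows.

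We finish with an argument from [11]. Choose at most $r$ rows of $I'$ that span the others, and delete from $J'$ every column in which one of them differs from $\sigma$. At least three quarters of $J'$ remain. Every row of $I'$ is constant on the remaining columns. The constant is $\sigma$, since the row differs from $\sigma$ on at most a quarter of $J'$. □

The log-rank conjecture [17] asserts that a sign matrix of rank $r$ has deterministic communication complexity polylogarithmic in $r$. Nisan and Wigderson [22] showed that it suffices to find, in every such matrix, a constant submatrix of density $\exp(-\operatorname{polylog}r)$. By Proposition 1, the conjecture follows if $\ell$ can be chosen so that both $\ell$ and $N(2,\ell,\varepsilon)$ are at most $\exp(\operatorname{polylog}(1/\varepsilon))$.

## 5 Conclusions

The dimension-free Kirchberger theorem extends to polyhedra, but without extra halfspaces its witnesses have size $k^{\Theta(k/\varepsilon^2)}$ for small $\varepsilon$. With extra halfspaces, both classifier and witness can have size $k^{O(1/\varepsilon)}$. For small $\varepsilon$ and $k\ge\varepsilon^{-4}$, this exponent is optimal up to a constant factor.

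Three questions remain. Our bounds do not match throughout the range $k<\ell<k^2$. They do not determine the tradeoff for bounded $k$, where Proposition 1 links it to communication complexity. Finally, we do not know whether the witnesses of Theorem 2 can be equipped with a checker that runs in time polynomial in their size, as the trees of Algorithm 1 can.
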